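# Variable selection at the Fisher information threshold in a high-dimensional linear model with deterministic design and arbitrary errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact variable selection in a linear model with a deterministic design and i.i.d. errors of unknown law. This law may be asymmetric and need not have a density or any moment. The design has bounded entries and bounded sparse eigenvalues, and $p_0$ of the $p$ coefficients are non-zero, with $p_0\log p\le n^{1-\eta}$ for some $\eta>0$. We construct an estimator which finds the true variables as soon as their coefficients exceed a constant times $\sqrt{\log p/(nI)}$, where $I$ is the Fisher information of the errors. It is also asymptotically normal with the efficient variance. This order of signal strength is necessary even when the error law is known. For nearly orthogonal designs and smooth densities we obtain the exact threshold, $(\sqrt{2\log p}+\sqrt{2\log p_0})/\sqrt{nI}$. The estimator requires a search over supports, so the result concerns statistical rather than computational limits.

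## 1. Introduction

This paper determines how small the significant coefficients of a high-dimensional linear model can be while remaining detectable, when nothing is known about the error distribution. Consider the model
$$Y_i=\beta^0_0+\sum_{j=1}^pX_{ij}\beta^0_j+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with deterministic $X_{ij}$ and with $p$ possibly much larger than $n$. Put $\mathcal A=\{j\ge1:\beta_j^0\ne0\}$ and $p_0=|\mathcal A|$. As in Zou (2006), an estimator has the oracle properties if it satisfies:

- *sparsity*: its set of non-zero slopes equals $\mathcal A$ with probability tending to one;
- *asymptotic normality* of the slopes indexed by $\mathcal A$.

Motivated by asymmetric or heavy-tailed errors, Ciuperca (2018) studies these properties for the adaptive LASSO expectile estimator. She assumes four moments, $p=O(n^c)$, and non-zero coefficients which do not depend on $n$. Other approaches use the expectile loss with other penalties (Gu and Zou, 2016), the quantile loss (Belloni and Chernozhukov, 2011; Fan, Fan and Barut, 2014), or losses of Huber type (Fan, Li and Wang, 2017; Loh, 2017; Sun, Zhou and Fan, 2020).

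The benchmark comes from Gaussian errors of variance $\sigma^2$. Under a sparse eigenvalue condition, coefficients of order $\sigma\sqrt{\log p/n}$ can be selected (Zhang, 2010). For orthogonal designs the exact threshold is $\sigma(\sqrt{2\log p}+\sqrt{2\log p_0})/\sqrt n$ (see Butucea et al., 2018). As far as we know, every earlier result at this signal strength assumes a finite variance, symmetric errors, a random design, or $p_0=O(\sqrt n)$. Adaptation to an unknown error law is classical for fixed $p$ (Bickel, 1982). Finite-sample results for random designs and symmetric errors are given by Compton and Schramm (2026).

Without these restrictions, two obstacles appear when $p_0\gg\sqrt n$.

The first is due to asymmetry. Even when $\mathcal A$ is known, a coordinate of an M-estimator can have a bias of order $p_0/n$, as the expansions of Huber (1973) indicate. This exceeds the signal to be detected. The rigorous expansions of Portnoy (1985) and Mammen (1989) stop near dimension $n^{2/3}$. For larger dimensions, Lei, Bickel and El Karoui (2018) obtain normality around the expectation of the estimator, rather than around the true value.

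The second is due to heavy tails, which call for a loss with bounded derivative. Take the Walsh–Hadamard design, and give the same coefficient to a subgroup of $p_0+1$ characters, the constant one included. As for the Dirac comb of Donoho and Stark (1989), the regression function vanishes outside $n/(p_0+1)$ observations. However large the coefficient is, it changes each coordinate of the gradient of such a loss at zero by $O(n/p_0)$. This is below the noise level $\sqrt n$: to an $L_1$-penalized robust method, the signal looks like a few outliers.

We show that neither obstacle is a statistical limitation. Let $\mathbb X$ be the matrix with columns $x_0=\mathbf 1$ and $x_j=(X_{ij})_{i\le n}$, and let $s\ge\max(p_0,1)$ be a known integer. Our assumptions are the following.

**(A1)** The $\varepsilon_i$ are i.i.d., with a law $F$ which does not depend on $n$.

**(A2)** $|X_{ij}|\le M$ and $\|x_j\|^2\le n$ for all $i,j$. For every $b\in\mathbb R^{p+1}$ with at most $2s$ non-zero slopes,
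$$m_0\,n\|b\|^2\le\|\mathbb Xb\|^2\le M_0\,n\|b\|^2 .$$
Here $M\ge1$ and $M_0$ are constants, while $m_0\le 1$ may depend on $n$ but stays bounded away from zero.

**(A3)** $p\to\infty$ and $s\log p\le n^{1-\eta}$ for a constant $\eta\in(0,1)$.

The Fisher information of $F$ is
$$I=\sup_{g\in C^1_c(\mathbb R)}\int(2g'-g^2)\,dF\in(0,\infty].\tag{2}$$
It is finite if and only if $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber, 1981, Chapter 4). We set $1/\infty=0$. Since only the slopes are of interest, we move a constant into the intercept so that $\mathbb E\tanh\varepsilon_1=0$. This is possible for every $F$.

Several ingredients of our construction are known. Taylor expansions with independent preliminary estimators are used by Koltchinskii and Li (2023). They are related to the higher-order corrections of Robins et al. (2008) and Bonhomme, Jochmans and Weidner (2024). The score estimate follows Cox (1985), Lemma 4.1 is the chaining argument of Rudelson and Vershynin (2008), and the final uniqueness argument adapts the sparse convexity of Zhang (2010).

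The new point is a recursion which is unbiased, up to a negligible error, when started at the unknown truth, together with an observable condition under which it forgets its starting point. This is reminiscent of coupling from the past (Propp and Wilson, 1996).

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $\langle x,y\rangle_B=\sum_{i\in B}x_iy_i$, with associated norm $\|\cdot\|_B$. For $S\subset\{1,\dots,p\}$, $V_S$ is the span of $\mathbf 1$ and $(x_j)_{j\in S}$. We put $\mathcal V=\bigcup_{|S|\le2s}V_S$ and $\theta=\mathbb X\beta^0$. The empirical covariance matrix of the variables in $\mathcal A$, with divisor $n$, is $\Upsilon_{n,\mathcal A}$. The letter $C$ denotes a constant and $L$ a quantity of the form $C(\log n)^C$. Both may change from line to line, and $n$ is always large enough.

Section 2 constructs pseudo-observations for a given set of variables. Section 3 contains the selection rule, its oracle properties and the lower bounds. The proofs are in Section 4.

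## 2. Case of a given set of variables

Put
$$\rho=n^{-\eta/8},\qquad K=\lceil16/\eta\rceil,\qquad\pi=1/\log n .$$
Thus $\sqrt{s\log p/n}\le\rho^4$ and $\rho^K\le n^{-2}$.

**Splitting the sample.** Consider the complete tree of height $K$ in which each internal node $v$ has $K+1$ children $v0,\dots,vK$. Leaves have height 0. We form one block $B_v$ of observations for each internal node, and one further block $B_*$.

Each index $i$ is assigned to a block at random, independently of the other indices and of the errors. Every block has probability $\pi$, except the block $B$ of the root, which has the remaining probability $1-O(1/\log n)$. Write $\pi_v$ for the probability of $B_v$.

**A check on fitted values.** For $t\in\mathbb R^n$, define
$$\Gamma(t)=\sup_{e\in\mathcal V,\ \|e\|\le1}\Big|\sum_{i\in B_*}e_i|e_i|\tanh(Y_i-t_i)\Big| .$$
We will see that a small value of $\Gamma$ prevents the error of a sparse fit from concentrating on a few observations.

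**The score.** Using only the responses in $B_*$, choose $\tilde\theta\in\bigcup_{|S|\le s}V_S$ with $\Gamma(\tilde\theta)\le\rho^3$. Let $\tilde P$ be the empirical distribution of the residuals $Y_i-\tilde\theta_i$, $i\in B_*$.

Fix a sequence $(g_k)$ in $C_c^\infty(\mathbb R)$ which is dense in $C^1_c(\mathbb R)$ for the norm $\|g\|_\infty+\|g'\|_\infty$. Among the $g_k$ with $k\le\log n$ and $\max_{r\le K+2}\|g_k^{(r)}\|_\infty\le\log n$, let $\hat g$ maximize $\tilde P(2g'-g^2)$. Set
$$\psi=\frac{\hat g-\tilde P\hat g}{\tilde P\hat g'},\qquad\hat\sigma=(\tilde P\psi^2)^{1/2}+\frac1{\log n}.$$

**The recursion.** With $[x]=\max(-1,\min(x,1))$, let
$$\Phi(y;t_0,\dots,t_K)=t_1+\sum_{r=0}^K\frac{\psi^{(r)}(y-t_0)}{r!}\prod_{l=1}^r[t_0-t_l].\tag{3}$$
A *run* is specified by a set $S$ with $|S|\le s$ and a starting point in $V_S$. At every leaf $v$, the vector $\theta^v$ is the starting point. At an internal node $v$, we form the pseudo-observations
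$$Z_i^v=\Phi(Y_i;\theta_i^{v0},\dots,\theta_i^{vK}),\qquad i\in B_v,$$
and we let $\theta^v=\mathbb X\beta^v$ minimize $\|Z^v-t\|_{B_v}$ over $t\in V_S$, with $\beta^v$ supported on $S\cup\{0\}$. At the root we omit the superscript $v$ from $Z^v$ and denote the coefficient vector by $\hat\beta$.

A run is *admissible* if $\Gamma(\theta^v)\le\rho^2$ at every node other than the root. This can be checked from the data. The *oracle run* has $S=\mathcal A$ and starts at $\theta$. Its quantities are marked with a star: $Z_*^v,\theta_*^v,\beta_*^v$, and $Z_*,\beta_*$ at the root.

The first theorem compares all admissible runs with the oracle run. Put
$$\Delta(S)=\sqrt n\,\|\beta^0_{\mathcal A\setminus S}\|+\sqrt{|S\triangle\mathcal A|\log p}.$$

**Theorem 2.1.** *Under (A1)–(A3), with probability tending to one, the construction is well defined and:*

*(i) the oracle run is admissible;*

*(ii) for every admissible run, with set $S$, and every $u\in V_{S\cup\mathcal A}$,*
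$$|\langle u,Z-Z_*\rangle_B|\le\big(\rho^{1/2}\Delta(S)+n^{-1}\big)\|u\| .$$

The bound does not involve the starting point, and it holds for all runs simultaneously. Both $S$ and the starting point may therefore be chosen using all the data. For $S=\mathcal A$ we obtain the following.

**Theorem 2.2.** *Assume (A1)–(A3), and let $\hat\beta$ come from any admissible run with $S=\mathcal A$. For every deterministic sequence of non-zero vectors $u\in\mathbb R^{p_0}$,*
$$\sqrt n\,(u^t\Upsilon_{n,\mathcal A}^{-1}u)^{-1/2}\,u^t(\hat\beta-\beta^0)_{\mathcal A}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1/I).\tag{4}$$

**Remark 2.1.** The proofs of these two theorems never use that the coefficients in $\mathcal A$ are non-zero. Hence $\mathcal A$ can be replaced by any deterministic superset of size at most $s$. This includes the full model when (A2) and (A3) hold with $s=p$.

## 3. Case of an unknown set of variables

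Put
$$t_k=\sqrt{2\log k}+(\log p)^{1/4},\qquad\lambda_n=\frac{\hat\sigma\,t_p}{\sqrt n},\qquad\tau_n=\Big(1+\frac1{\sqrt{\log n}}\Big)\frac{\lambda_n}{m_0}.$$
An admissible run is *accepted* if
$$\max_{j\notin S}|\langle x_j,Z-\mathbb X\hat\beta\rangle_B|\le n\lambda_n\qquad\text{and}\qquad\min_{j\in S}|\hat\beta_j|\ge\tau_n .\tag{5}$$
Our estimator $(\hat{\mathcal A}_n,\hat\beta_n)$ is the pair $(S,\hat\beta)$ of any measurably chosen accepted run. If there is none, or if a step of the construction is undefined, we return zero. The estimator uses $s$, $\eta$ and $m_0$, but no information about $F$.

**Theorem 3.1.** *Assume (A1)–(A3). Suppose that, for some constant $\sigma_0>I^{-1/2}$,*
$$|\beta_j^0|\ge\frac{\sigma_0}{\sqrt n}\left(\frac{\sqrt{2\log p}}{m_0}+\sqrt{\frac{2\log p_0}{m_0}}\right)\qquad\text{for all }j\in\mathcal A.\tag{6}$$
*Then:*

*(i) $\mathbb P[\hat{\mathcal A}_n=\mathcal A]\to1$;*

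*(ii) $\hat\beta_n$ satisfies (4).*

The next theorem shows that (6) cannot be substantially weakened. Let $\mathcal B(p_0,a)$ be the set of coefficient vectors with at most $p_0$ non-zero slopes, all of absolute value at least $a$, where $1\le p_0\le s$. Put
$$\mathcal R_n(a)=\inf_{\hat S}\sup_{\beta^0\in\mathcal B(p_0,a)}\mathbb P[\hat S\ne\mathcal A].$$
The infimum is over all selectors, which may be randomized and may use $F$.

**Theorem 3.2.** *Assume (A1)–(A3) and $I<\infty$.*

*(i) If $a=(4M)^{-1}\sqrt{\log p/(nI)}$, then $\liminf\mathcal R_n(a)\ge1/2$.*

*(ii) Suppose also that $m_0\to1$, $p=O(n^c)$ for some $c>0$, and $p_0\le p/2$. Suppose that $f>0$ and that the first three derivatives of $\log f$ are bounded. Let*
$$a^*=\frac{\sqrt{2\log p}+\sqrt{2\log p_0}}{\sqrt{nI}} .$$
*Then, for every $\omega\in(0,1)$, we have $\mathcal R_n((1+\omega)a^*)\to0$ and $\mathcal R_n((1-\omega)a^*)\to1$.*

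**Remark 3.1.**

1) For every law with $I<\infty$ and every design satisfying (A2), the weakest selectable signal has order $\sqrt{\log p/(nI)}$. The constants depend only on $M$ and $m_0$. Asymmetry and heavy tails thus matter only through $I$.

2) The smoothness condition in Theorem 3.2(ii) is used only for the lower bound. It holds for finite location-scale mixtures of Student laws, which can be asymmetric and have no mean.

3) If $I=\infty$, as for the exponential errors simulated by Ciuperca (2018), any $\sigma_0>0$ is allowed in (6) and the limit in (4) is degenerate. We do not determine the exact order in this case.

4) By the Cauchy–Schwarz inequality, $1/I$ never exceeds the asymptotic variance of an expectile estimator, whatever its level.

5) Finding an accepted run requires a search over supports and starting points, and the number of blocks grows quickly as $\eta$ decreases. We do not know whether (6) can be reached in polynomial time on all these designs when $p_0\gg\sqrt n$.

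## 4. Proofs

### 4.1. Auxiliary lemmas

If $e=\mathbb Xb$ and $b$ has at most $2s$ non-zero slopes, then (A2) gives
$$\|b\|_1\le\sqrt{\frac{3s}{m_0n}}\,\|e\|,\qquad\|e\|_\infty\le C\sqrt{s/n}\,\|e\|\le C\rho^4\|e\| .\tag{7}$$

**Lemma 4.1.** *Let $w$ be locally Lipschitz, with $w(0)=0$ and $|w'(x)|\le3|x|$ almost everywhere. Let the $\zeta_i$ be independent and centred, with $|\zeta_i|\le1$. Then*
$$\mathbb E\sup_{e\in\mathcal V,\ \|e\|\le1}\Big|\sum_i\zeta_iw(e_i)\Big|\le L\rho^4 .$$

**Proof.** On the index set, $\sum_i(w(e_i)-w(e_i'))^2\le36\|e-e'\|_\infty^2$. The process therefore has sub-Gaussian increments for the sup norm. Let $N(\delta)$ be the covering number of the index set in this norm, and put $r=M\sqrt{3s/(m_0n)}$.

By (7), each $e$ is a convex combination of the vectors $\pm(r/M)x_j$, whose entries are bounded by $r$. Draw $\lceil2r^2\delta^{-2}\log(4n)\rceil$ of these vectors independently, according to the convex weights. By Hoeffding's inequality, their average is within $\delta$ of $e$ with positive probability. Hence
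$$\log N(\delta)\le Cr^2\delta^{-2}\log n\log p,\qquad\delta\le2r .$$
A volume bound in each $V_S$ also gives $\log N(\delta)\le Cs\log(p/\delta)$ for $\delta\le1$.

In Dudley's entropy integral, use the second bound on $(0,1/n)$ and the first on $(1/n,2r)$. The result is at most $L\sqrt{s\log p/n}\le L\rho^4$. ∎

By Markov's inequality, any $O(\log n)$ such suprema are simultaneously at most $L\rho^4$ with probability tending to one. Take $w(x)=x^2$ and the centred block indicators. Then, with probability tending to one,
$$\big|\,\|e\|_{B_v}^2-\pi_v\|e\|^2\big|\le L\rho^4\|e\|^2\qquad\text{for all }e\in\mathcal V\tag{8}$$
and for all blocks, including $B_*$. In particular, all the least squares fits are unique.

**Lemma 4.2.** *With probability tending to one, $\Gamma(\theta)\le L\rho^4$ and the following holds. If $t,t'\in\mathbb R^n$ satisfy $\|t'-\theta\|_\infty\le1$ and $e=t'-t\in\mathcal V$, then*
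$$\sum_{i=1}^ne_i^2\min(|e_i|,1)\le\gamma\|e\|^2,\qquad\text{where }\gamma=L\big(\Gamma(t)+\Gamma(t')+\rho^4\big).\tag{9}$$
*If moreover $\gamma\le1/2$, then $\|e\|\le3\gamma\sqrt n$.*

**Proof.** The bound on $\Gamma(\theta)$ is Lemma 4.1 with $w(x)=x|x|$ and $\zeta_i=1_{i\in B_*}\tanh\varepsilon_i$.

Let $\kappa(x)=\min_{|y-x|\le2}\tanh'(y)\in(0,1]$. Since $\tanh$ is increasing and $|Y_i-t_i'-\varepsilon_i|\le1$,
$$e_i|e_i|\{\tanh(Y_i-t_i)-\tanh(Y_i-t'_i)\}\ge\kappa(\varepsilon_i)\,e_i^2\min(|e_i|,1).$$
Suppose $e\ne0$ and put $z=e/\|e\|$. Summing over $B_*$ gives
$$\sum_{i\in B_*}\kappa(\varepsilon_i)z_i^2\min(\|e\||z_i|,1)\le\Gamma(t)+\Gamma(t').$$

Let $H(\ell)=\sum_{i=1}^nz_i^2\min(\ell|z_i|,1)$ and $\Lambda=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. For each $\ell\in\Lambda$, apply Lemma 4.1 with $w(x)=x^2\min(\ell|x|,1)$ and $\zeta_i=1_{i\in B_*}\kappa(\varepsilon_i)-\pi\mathbb E\kappa(\varepsilon_1)$. Simultaneously for all $t,t'$, we obtain
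$$\pi\,\mathbb E\kappa(\varepsilon_1)\,H(\ell)\le\Gamma(t)+\Gamma(t')+L\rho^4\qquad\text{for }\ell\in\Lambda,\ \ell\le\|e\| .$$

We must bound $H(\|e\|)$. If $\|e\|<1$, it is at most $\|z\|_\infty\le C\rho^4$. Otherwise, take the largest $\ell\in\Lambda$ with $\ell\le\|e\|$. Either $\|e\|\le2\ell$, or $\ell\ge n$, in which case $H(\ell)\ge1-1/n$. In both cases $H(\|e\|)\le2H(\ell)$, which proves (9).

Finally, if $\gamma\le1/2$, then by (9) the coordinates with $|e_i|>2\gamma$ carry at most half of $\|e\|^2$. Hence $\|e\|^2\le8\gamma^2n$. ∎

**Lemma 4.3.** *With probability tending to one, $\psi$ is well defined and, with $\sigma^2=\int\psi^2dF$,*
$$\max_{r\le K+2}\|\psi^{(r)}\|_\infty\le L,\qquad\Big|\int\psi\,dF\Big|+\Big|\int\psi'dF-1\Big|\le L\rho^3,\qquad\hat\sigma\ge\sigma+\frac1{2\log n}.$$
*Both $\sigma$ and $\hat\sigma$ converge to $I^{-1/2}$ in probability.*

**Proof.** By Lemma 4.2, $\theta$ is a possible choice of $\tilde\theta$, and every possible choice satisfies $\|\tilde\theta-\theta\|\le L\rho^3\sqrt n$. By (8), $|B_*|\ge\pi n/2$.

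Consider the functions $g,g',g^2$, where $g$ ranges over the candidates for $\hat g$. There are at most $3\log n$ of them, and each is bounded by $L$ and $L$-Lipschitz. Replacing the residuals by the errors and using Chebyshev's inequality, we see that their integrals under $\tilde P$ and under $F$ differ by at most $L\rho^3$.

It follows from (2) and the density of $(g_k)$ that $Q=\int(2\hat g'-\hat g^2)dF\to I$ in probability. Therefore $\tilde P\hat g'\ge Q/2-L\rho^3$ stays bounded away from zero. This gives the first two bounds and $|\tilde P\psi^2-\sigma^2|\le L\rho^3$, which implies the third.

Since $Q\int\hat g^2dF\le(\int\hat g'dF)^2$, we have $\sigma^2\le1/Q+o(1)$. If $I<\infty$, then $(\int\psi'dF)^2=(\int\psi f')^2\le I\sigma^2$ gives the matching lower bound. ∎

The events in (8) and in Lemmas 4.2 and 4.3 depend only on the splitting and on $(\varepsilon_i)_{i\in B_*}$. Until the end of the proof of Theorem 3.1, we condition on these variables and assume that these events hold. Thus $\psi$, $\hat\sigma$ and $\Gamma$ are fixed, and the remaining errors are i.i.d. with law $F$.

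We record three consequences of (3).

- The map $t\mapsto\Phi(Y_i;t)$ is $L$-Lipschitz on $\mathbb R^{K+1}$.
- Its second derivatives are bounded by $L$ on the cube $\max_l|t_l-\theta_i|<1/2$, where no truncation occurs.
- At the centre of this cube, its value is $\theta_i+\psi(\varepsilon_i)$ and its gradient is $(0,1-\psi'(\varepsilon_i),0,\dots,0)$.

We now study the oracle run. Let $\bar\psi(x)=\int\psi(y+x)\,dF(y)$, and define
$$\mu_0=0,\qquad\mu_k=\mu_{k-1}+\bar\psi(-\mu_{k-1}).$$
By Lemma 4.3, $|\mu_k|\le L\rho^3$ for $k\le K$. For a node $v$ of height $k$, put
$$\xi^v=\theta_*^v-\theta-\mu_k\mathbf 1\in V_{\mathcal A},$$
and, if $v$ is internal, put $W_i^v=Z_{*i}^v-\theta_i-\mu_k$ for $i\in B_v$. Let $\Omega_v$ be the event that $\|\xi^{v'}\|_\infty\le\rho^3$ for all strict descendants $v'$ of $v$. At the root we write $W$ and $\Omega$.

**Lemma 4.4.** *We have $\mathbb P(\Omega)\to1$. For every internal node $v$, every fixed unit vector $u$ supported on $B_v$ and every $t\ge1$,*
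$$u^tW^v=\sum_{i\in B_v}u_iN_i+R(u),\qquad\mathbb P\big[\Omega_v,\ |R(u)|>L\rho^3t\big]\le Ce^{-t^2}.\tag{10}$$
*Given the errors in the blocks below $v$, the $N_i$ are independent and centred, and on $\Omega_v$ they satisfy $|N_i-\psi(\varepsilon_i)|\le L\rho^3$. In particular,*
$$\mathbb P\big[\Omega_v,\ |u^tW^v|>Lt\big]\le Ce^{-t^2}.\tag{11}$$

**Proof.** We argue by induction on the height. We also prove that $\mathbb P(\Omega_v)\to1$ and that
$$\mathbb P\big[\Omega_v,\ |u^t\xi^v|>L\|u\|t\big]\le Ce^{-t^2}\qquad\text{for all }u\in\mathbb R^n,\ t\ge1.\tag{12}$$
At a leaf, $\xi^v=0$. Now let $v$ have height $k\ge1$, and write $\xi^l$ for $\xi^{vl}$. The pairs $(\xi^l,\Omega_{vl})$, $0\le l\le K$, depend on disjoint blocks. They are therefore independent of each other and of the errors in $B_v$.

*The event $\Omega_v$.* By (7), each coordinate map on $V_{\mathcal A}$ is represented by a vector of norm at most $C\rho^4$. Apply (12) to the children, with these $n$ vectors and $t=\log n$. With probability tending to one, $\|\xi^l\|_\infty\le L\rho^4\le\rho^3$ for all $l$. Hence $\mathbb P(\Omega_v)\to1$.

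*The decomposition.* Let $N_i$ be $Z_{*i}^v$ minus its conditional expectation given the blocks below $v$. On $\Omega_v$, the Lipschitz property of $\Phi$ gives $Z_{*i}^v=\theta_i+\psi(\varepsilon_i)+O(L\rho^3)$. This proves the assertions on $N_i$.

On $\Omega_v$ no truncation occurs, so the conditional expectation equals $\theta_i+h(\xi_i^0,\dots,\xi_i^K)$, where
$$h(z)=\mu_{k-1}+z_1+\sum_{r=0}^K\frac{\bar\psi^{(r)}(-\mu_{k-1}-z_0)}{r!}\prod_{l=1}^r(z_0-z_l).$$
Taylor's formula gives
$$h(z_0,0,\dots,0)=\mu_{k-1}+\bar\psi(-\mu_{k-1})+O(L|z_0|^{K+1})=\mu_k+O(L|z_0|^{K+1}).$$
Moreover, $h$ is affine in each of $z_1,\dots,z_K$. Introducing these variables one at a time, we get
$$h(z)-\mu_k=\sum_{l=1}^Kc_l(z_0,\dots,z_{l-1})\,z_l+O(L|z_0|^{K+1}),$$
where $c_l=\partial_lh(z_0,\dots,z_{l-1},0,\dots,0)$.

If $\|z\|_\infty\le\rho^3$, then $|c_l|\le L\rho^3$. For $l=1$ this follows from $|\bar\psi'(0)-1|\le L\rho^3$. For $l\ge2$ it holds because every term of $c_l$ contains the factor $z_0-z_1$. Consequently, on $\Omega_v$,
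$$R(u)=\sum_{l=1}^K\sum_iu_i\,c_l(\xi_i^0,\dots,\xi_i^{l-1})\,\xi_i^l+O\big(L\sqrt n\,\rho^{3K+3}\big).$$
The last term is at most $\rho^3$. For the $l$-th sum, condition on $\xi^0,\dots,\xi^{l-1}$ with sup norms at most $\rho^3$. The sum is then a linear form in $\xi^l$ whose coefficient vector has norm at most $L\rho^3$. Applying (12) to $\xi^l$ proves (10), and Hoeffding's inequality then gives (11).

*Closing the induction.* Let $\Pi_v$ be the least squares map from $\mathbb R^{B_v}$ to $V_{\mathcal A}$. It reproduces $\theta+\mu_k\mathbf 1$, so $\xi^v=\Pi_vW^v$. By (8), its operator norm is at most $\sqrt{2/\pi}$. Hence (11) implies (12) at $v$. ∎

**Lemma 4.5.** *Let $r_*^v=Z_*^v-\theta_*^v$ on $B_v$. With probability tending to one, at every internal node,*
$$\max_{j\notin\mathcal A}|\langle x_j,r_*^v\rangle_{B_v}|\le L\sqrt{n\log p},\qquad\max_{j\in\mathcal A}|\beta_{*j}^v-\beta_j^0|\le L\sqrt{\frac{\log p}n},\tag{13}$$
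*and at the root,*
$$\max_{j\notin\mathcal A}|\langle x_j,r_*\rangle_B|\le\hat\sigma\sqrt n\,t_p,\qquad\max_{j\in\mathcal A}|\beta_{*j}-\beta_j^0|\le(1+o(1))\frac{\hat\sigma\,t_{p_0}}{\sqrt{m_0n}}.\tag{14}$$

**Proof.** Each quantity has the form $u^tW^v$, where $u$ is the restriction to $B_v$ of a fixed vector of $\mathcal V$.

For $\langle x_j,r^v_*\rangle_{B_v}$, this vector is $x_j-\Pi_vx_j$, and $\|u\|\le\sqrt n$.

For $\beta_{*j}^v-\beta_j^0$, the vector $u$ consists of the least squares weights of the $j$-th slope; the constant $\mu_k$ affects only the intercept. Here $\|u\|^2$ is a diagonal entry of the inverse Gram matrix on $B_v$. By (8) and (A2), it is at most $(1+o(1))/(\pi_vm_0n)$.

Thus (13) follows from (11) with $t=\sqrt{2\log p}$ and a union bound.

At the root, (7) and (8) give $\|u\|_\infty\le C\sqrt{s/n}\,\|u\|$. Normalize $\|u\|=1$ and take $1\le t\le3\sqrt{\log p}$. On $\Omega$, the terms $u_iN_i$ are bounded by $L\rho^4/t$, and the sum of their conditional variances is at most $(\sigma+L\rho^3)^2$. The margin $\hat\sigma-\sigma\ge1/(2\log n)$ dominates $L\rho^3$. Bernstein's inequality and (10) therefore give
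$$\mathbb P\big[\Omega,\ |u^tW|>\hat\sigma t\big]\le Ce^{-t^2/2}.$$
Since $ke^{-t_k^2/2}\to0$ uniformly in $1\le k\le p$, a union bound proves (14). ∎

### 4.2. Proofs of the results in Section 2

**Proof of Theorem 2.1.**

*(i)* The function $\Gamma$ is 1-Lipschitz for the sup norm. On $\Omega$, every node other than the root satisfies $\|\theta_*^v-\theta\|_\infty\le L\rho^3$. Hence $\Gamma(\theta_*^v)\le L\rho^3\le\rho^2$.

*(ii)* Apply Lemma 4.1 with $w(x)=x^2$ and $\zeta_i$ proportional to $1_{i\in B_v}(\psi'(\varepsilon_i)-\int\psi'dF)$. By polarization and Lemma 4.3, with probability tending to one,
$$\Big|\sum_{i\in B_v}u_i\big(1-\psi'(\varepsilon_i)\big)e_i\Big|\le L\rho^3\|u\|\|e\|\tag{15}$$
for all internal $v$, all $|T|\le2s$ and all $u,e\in V_T$. The rest of the argument is deterministic, on the event where $\Omega$, (13) and (15) hold.

Take an admissible run, and put $e^v=\theta^v-\theta_*^v\in V_{S\cup\mathcal A}$. At each node other than the root, Lemma 4.2 applies with $t=\theta^v$, $t'=\theta^v_*$ and $\gamma\le L\rho^2$. It gives
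$$\sum_i(e_i^v)^2\min(|e_i^v|,1)^2\le L\rho^2\|e^v\|^2,\qquad\|e^v\|\le\sqrt n .\tag{16}$$

*Comparison of the pseudo-observations.* Fix an internal node $v$, and put $\bar e_i=\max_l|e_i^{vl}|$ and $E_v=\max_l\|e^{vl}\|$. For $i\in B_v$,
$$Z_i^v-Z_{*i}^v=\big(1-\psi'(\varepsilon_i)\big)e_i^{v1}+D_i,\qquad|D_i|\le L\bar e_i\big(\rho^3+\min(\bar e_i,1)\big).$$
If $\bar e_i\le1/4$, this follows from the gradient of $\Phi$ at the centre of the cube and the bound on its second derivatives. If $\bar e_i>1/4$, it follows from the global Lipschitz bound.

By (16), $\|D\|_{B_v}\le L\rho E_v$. Together with (15), this yields
$$|\langle u,Z^v-Z_*^v\rangle_{B_v}|\le L\rho E_v\|u\|,\qquad u\in V_{S\cup\mathcal A}.\tag{17}$$

*Comparison of the fits.* Write $e^v=\mathbb Xb$ with $b=\beta^v-\beta^v_*$. Split $b=b'+b''$, where $b'$ is supported on $S\cup\{0\}$ and $b''$ on $\mathcal A\setminus S$. The normal equations of the run give
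$$\|e^v\|_{B_v}^2=\langle\mathbb Xb',Z^v-Z_*^v\rangle_{B_v}+\langle\mathbb Xb',r_*^v\rangle_{B_v}+\langle\mathbb Xb'',e^v\rangle_{B_v}.$$

By (A2), $\|\mathbb Xb'\|\le C\sqrt n\|b\|\le C\|e^v\|$. By (17), the first term is therefore at most $L\rho E_v\|e^v\|$.

Since $r_*^v$ is orthogonal to $V_{\mathcal A}$ on $B_v$, (13) bounds the second term by
$$L\sqrt{n\log p}\,\|b_{S\setminus\mathcal A}\|_1\le L\Delta(S)\|e^v\| .$$

On $\mathcal A\setminus S$ we have $b''=-\beta_*^v$. Thus (13) and (A2) give $\|\mathbb Xb''\|\le L\Delta(S)$, which bounds the third term. Using (8) on the left-hand side, we conclude that
$$\|e^v\|\le L\rho E_v+L\Delta(S).$$

*Iteration.* Start from $\|e^v\|\le\sqrt n$ at the leaves and apply this inequality $K-1$ times. At the root we obtain $E_v\le L\Delta(S)+L\rho^{K-1}\sqrt n$. Insert this bound in (17). Since $L\rho\le\rho^{1/2}$ and $L\rho^K\sqrt n\le n^{-1}$, the claim follows. ∎

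**Proof of Theorem 2.2.** Let $q$ be the vector of least squares weights, on $B$ and in the model $\mathcal A$, of the contrast $u^t\beta_{\mathcal A}$. It is the restriction to $B$ of a vector of $V_{\mathcal A}$. By (7), (8) and the Schur complement formula,
$$\|q\|^2=(1+o(1))\,n^{-1}u^t\Upsilon_{n,\mathcal A}^{-1}u,\qquad\|q\|_\infty\le C\rho^4\|q\| .$$
Since $\Delta(\mathcal A)=0$, Theorem 2.1(ii) and (10) give
$$\frac{u^t(\hat\beta-\beta^0)_{\mathcal A}}{\|q\|}=\frac{q^tW}{\|q\|}+O_{\mathbb P}(n^{-1})=\sum_{i\in B}\frac{q_i}{\|q\|}N_i+o_{\mathbb P}(1).$$
Condition on the errors outside $B$. On $\Omega$, the summands are independent, centred and bounded by $L\rho^4$, and their total variance is $\sigma^2+o(1)$. The conditional characteristic function of the sum is therefore $\exp(-t^2\sigma^2/2)+o(1)$ for each fixed $t$. Since $\sigma^2\to1/I$ in probability, removing all the conditioning proves (4). ∎

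### 4.3. Proofs of the results in Section 3

**Proof of Theorem 3.1.**

*(i)* We first show that the oracle run is accepted. It is admissible by Theorem 2.1(i), and the first condition of (5) is the first bound of (14). The second condition follows from (6) and the second bound of (14), because $\hat\sigma\to I^{-1/2}<\sigma_0$ in probability and $(\log p)^{1/4}=o(\sqrt{\log p})$.

Now suppose that a run with $S\ne\mathcal A$ is also accepted. Put $b=\hat\beta-\beta_*$, $e=\mathbb Xb$ and $r=Z-\mathbb X\hat\beta$. Both runs satisfy (5), so $|b_j|\ge\tau_n$ on $S\triangle\mathcal A$. Hence $b\ne0$ and
$$\|b_{S\triangle\mathcal A}\|_1\le\|b\|^2/\tau_n,\qquad\sqrt{|S\triangle\mathcal A|}\le\|b\|/\tau_n .$$
Since $\hat\sigma\ge1/\log n$, the second inequality gives
$$1\le\sqrt{|S\triangle\mathcal A|\log p}\le L\sqrt n\,\|b\| .$$
By (13), we also have $\|\beta^0_{\mathcal A\setminus S}\|\le\|b\|+L\sqrt{|\mathcal A\setminus S|\log p/n}$. Therefore $1\le\Delta(S)\le L\sqrt n\|b\|$.

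Consider the identity
$$\|e\|_B^2=\langle e,Z-Z_*\rangle_B+\langle e,r_*\rangle_B-\langle e,r\rangle_B .$$
By Theorem 2.1(ii) and (A2), the first term is at most $L\rho^{1/2}n\|b\|^2$. On $B$, the residuals $r_*$ and $r$ are orthogonal to $V_{\mathcal A}$ and $V_S$, respectively. By (5), the other two terms thus contribute at most
$$n\lambda_n\|b_{S\triangle\mathcal A}\|_1\le n\|b\|^2\lambda_n/\tau_n .$$
Bound the left-hand side from below by (8) and (A2), and divide by $n\|b\|^2$. We obtain
$$m_0\Big(1-\frac C{\log n}\Big)\le L\rho^{1/2}+\frac{m_0}{1+(\log n)^{-1/2}},$$
which is false for large $n$. Thus, with probability tending to one, accepted runs exist and all have $S=\mathcal A$.

*(ii)* This follows from (i) and Theorem 2.2. ∎

**Proof of Theorem 3.2.**

*(i)* Take a zero intercept, and consider the $p$ hypotheses in which a single slope equals $a$. The function $g=\sqrt f$ is locally absolutely continuous, with $\int g'^2=I/4$. Put
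$$D(y)=\int_{-Ma}^{Ma}|g'(y-x)|\,dx,\qquad d=\int D^2\le M^2a^2I .$$
For $|x|\le Ma$ we have $|g(y-x)-g(y)|\le D(y)$. With $f_x=f(\cdot-x)$ and $\tilde f=f+D^2$, it follows that
$$|f_x-\tilde f|\le D(2g+D)\le D\sqrt{5\tilde f}.$$
Since $\int\tilde f=1+d$, we get
$$\int\frac{f_x^2}{\tilde f}=\int\frac{(f_x-\tilde f)^2}{\tilde f}+1-d\le1+4d .$$
By Jensen's inequality, the Kullback–Leibler divergence of $f_x$ from the density $\tilde f/(1+d)$ is at most $\log(1+d)+\log(1+4d)\le5d$.

Each hypothesis is therefore within divergence $5nM^2a^2I=\frac5{16}\log p$ of one fixed product measure. By Fano's inequality, the average probability of correct selection is at most $5/16+o(1)$.

*(ii)* Theorem 3.1 holds along every sequence of coefficient vectors, so it gives $\mathcal R_n((1+\omega)a^*)\to0$.

For the lower bound, put $a=(1-\omega)a^*$ and $\alpha=a\sqrt{nI}$. Draw $\mathcal A$ uniformly among the sets of size $p_0$, with all non-zero slopes equal to $a$ and a zero intercept. The Bayes selector maximizes the likelihood. It thus suffices to show that, along every sequence of true supports, some other support has a larger likelihood with probability tending to one.

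Let $\psi_f=-f'/f$ and $G_j=(nI)^{-1/2}\sum_iX_{ij}\psi_f(\varepsilon_i)$. By (A2) and $m_0\to1$, uniformly in $j\ne k$,
$$\|x_j\|^2/n\to1,\qquad x_j^tx_k/n\to0 .$$
Replacing $j\in\mathcal A$ by $k\notin\mathcal A$ changes the log-likelihood by
$$\alpha(G_k-G_j)-\frac{a^2}2\sum_i(X_{ik}-X_{ij})^2\psi_f'(\varepsilon_i)+O(na^3).$$
Since $\mathbb E\psi_f'(\varepsilon_1)=I$, Hoeffding's inequality shows that this equals $\alpha(G_k-G_j)-\alpha^2(1+o_{\mathbb P}(1))$, uniformly in $j$ and $k$.

We use the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2013, Corollary 2.1). Consider a normalized sum of $n$ independent centred vectors with uniformly bounded entries, with average variances bounded away from zero, and with dimension polynomial in $n$. The Kolmogorov distance between its largest coordinate and that of a centred Gaussian vector with the same covariance then tends to zero.

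Here the variances tend to one and the correlations tend to zero uniformly. Slepian's inequality, applied against an equicorrelated Gaussian vector, therefore gives
$$\max_{k\notin\mathcal A}G_k+\max_{j\in\mathcal A}(-G_j)\ge(1-o(1))\big(\sqrt{2\log(p-p_0)}+\sqrt{2\log p_0}\big)-O_{\mathbb P}(1).$$
The right-hand side is $(1-o_{\mathbb P}(1))\,\alpha/(1-\omega)$. Hence some replacement strictly increases the likelihood with probability tending to one. ∎
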